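\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Dp}{\mathrm{D}}
\newcommand{\Ds}{\underline{\mathrm{D}}}
\newcommand{\Is}{\underline{\mathrm{I}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A Short Proof of One-Shot Covert Coding Bounds for a Quantum MAC with a Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters, assisted by a helper who knows both of their messages, wish to communicate covertly over a finite-dimensional quantum multiple-access channel (MAC). ZivariFard, Chou, and Wang gave one-shot R\'enyi bounds on reliability and covertness for input ensembles that reproduce the warden's innocent state on average. We give a short, self-contained proof of these bounds. It keeps the factor $6$ that their derivation gives on each of the three error terms, and it removes all pinching constants. The error probability is bounded by a Schatten norm of the off-diagonal part of a Gram matrix, and one interpolation inequality then yields both reliability and covertness. We also recover the rate pairs at which their asymptotic argument arrives, and show by an example that the larger region stated in their asymptotic theorem is not achievable in general.
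\end{abstract}

\section{Introduction}
A transmission is covert if a warden cannot tell whether it has taken place. Over classical point-to-point channels, this requirement typically limits the message to $O(\sqrt n)$ bits in $n$ channel uses \cite{Bash,Bloch,WWZ}, and the same law governs classical MACs \cite{Arumugam} and classical-quantum channels \cite{Sheikholeslami}. Positive rates become possible when informative inputs can imitate, on average, what the warden sees during silence.

ZivariFard, Chou, and Wang \cite{ZCW} use a helper to create this situation on a quantum MAC. Their central result is a one-shot coding theorem \cite[Theorem~1]{ZCW}, from which they derive an asymptotic rate region. Their proof, like that of the later extension to general message sets \cite{ZW}, is based on the simultaneous pinching of \cite{AHW}. The decoder multiplies three projections, one for each way in which a message pair can be wrong. The analysis needs these projections to commute, which is stated in \cite{ZCW} without proof.

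In this paper, we prove the one-shot theorem without binary tests or spectral pinching. The assumptions are those of \cite{ZCW}: the systems are finite-dimensional, the warden's average state equals the innocent state, and the R\'enyi parameter is $\alpha\in(0,\frac12)$. We obtain the numerical constants derived there (Remark~\ref{rem:six} discusses a misprint), with no eigenvalue-counting factors. The rate pairs found at the end of \cite[Section~VII]{ZCW} follow at once. The region stated in \cite[Theorem~2]{ZCW} is larger. We show that it is not always achievable, and we give a corrected statement.

Our proof rests on one observation. The error of a square-root measurement is controlled by the $(1+\alpha)$-norm of the off-diagonal part of a block Gram matrix, and the three kinds of error occupy disjoint blocks of this matrix. They are therefore combined by addition, and no commutation is needed. We estimate the norm by interpolating between the trace norm, where the triangle inequality suffices, and the Hilbert--Schmidt norm, where a second moment can be computed. The same two estimates give covertness.

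The closest earlier work on decoding is as follows. Winter \cite{Winter} treats the quantum MAC by successive decoding, and Fawzi \emph{et al.} \cite{Fawzi} give an asymptotic simultaneous decoder for two senders. Sen \cite{Sen} constructs a one-shot simultaneous decoder by tilting subspaces in an enlarged space, and Wilde \cite{Wilde} simplifies this construction with auxiliary labels and a Gram-matrix estimate for the label vectors. Both perturb the output states and pay for this in the error bound; in \cite{Sen}, tests with error $\epsilon$ give a code with error $O(\sqrt\epsilon)$. Our argument uses the original states and has no such term.

Several of our ingredients are borrowed. Gram matrices were used to analyze square-root measurements in \cite{Hausladen,BH,BK}, and measurements built from powers of the output states appear in \cite{ChengLiu}. The proof of Lemma~\ref{lem:gram} adapts the argument of Powers and St{\o}rmer \cite{PS}. Our covertness analysis adapts to the helper's codebook the interpolation method of Cheng and Gao \cite{ChengGao} and the mean-zero decomposition of Cheng, Gao, and Berta \cite{CGB} and Colomer and Winter \cite{CW}, which goes back to Hoeffding \cite{Hoeffding}. Shen and Bloch \cite{ShenBloch} combine multipartite covering with a one-shot packing bound for another covert MAC. To our knowledge, the new step here is to use decomposition and interpolation for \emph{decoding} as well.

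\textit{Notation:} Alphabets are finite, Hilbert spaces are finite-dimensional, logarithms are to base $2$, and $[N]\triangleq\{1,\dots,N\}$. The Schatten norms are $\norm{A}_q\triangleq(\Tr|A|^q)^{1/q}$. Complex powers of $A\succeq0$ are taken on its support, so $z\mapsto A^z$ is entire and bounded on vertical strips. For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, the Petz and sandwiched R\'enyi divergences are
\begin{align*}
\Dp_\beta(\rho\|\sigma)\triangleq\frac{\log\Tr[\rho^\beta\sigma^{1-\beta}]}{\beta-1},\qquad
\Ds_\beta(\rho\|\sigma)\triangleq\frac{\log\Tr\big[(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}})^\beta\big]}{\beta-1}.
\end{align*}
Both are nonnegative, are additive under tensor products, and tend to the relative entropy as $\beta\to1$; moreover, $\Ds_\beta\le\Dp_\beta$ \cite[Chapter~4]{Tomamichel}.

\section{Problem Statement}
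\subsection{One-Shot Regime}
We use the model of \cite{ZCW}. A quantum channel $\calN_{A_1A_2A_3\to BE}$ connects three transmitters to a receiver, who holds $B$, and a warden, who holds $E$. During silence, each transmitter sends a fixed innocent state, and the resulting state of $E$ is denoted by $\rho_0$.

\begin{definition}
Let $R_1,R_2\ge0$ and $N_t\triangleq\lfloor2^{R_t}\rfloor$. A $(2^{R_1},2^{R_2},1)$ code is specified by
\begin{itemize}
\item for $t\in[2]$, a state of $A_t$ for each message $m_t\in[N_t]$;
\item a state of the helper's input $A_3$ for each pair $m=(m_1,m_2)$;
\item a positive operator-valued measure (POVM) $\{\Lambda_m\}$ on $B$.
\end{itemize}
\end{definition}
The messages $M_1,M_2$ are independent and uniform, and the channel input is the tensor product of the three selected states. We write $P_e$ for the probability that the outcome differs from $(M_1,M_2)$, and $\tau_E$ for the warden's state averaged over the messages. Covertness is measured by $\norm{\tau_E-\rho_0}_1$.

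\subsection{Asymptotic Regime}
\begin{definition}
A pair $(R_1,R_2)$ is achievable if there are $(2^{nR_1},2^{nR_2},1)$ codes for $\calN^{\otimes n}$ with $P_e\to0$ and $\norm{\tau_{E^n}-\rho_0^{\otimes n}}_1\to0$ as $n\to\infty$.
\end{definition}

\section{Main Results}
An \emph{ensemble} consists of a triple $X=(X_1,X_2,X_3)$ with law $p_X=p_{X_1}p_{X_2}p_{X_3|X_1X_2}$ and input states $\theta^{x_t}_{A_t}$. It defines
\[
\rho_{XBE}\triangleq\sum_xp_X(x)\,|x\rangle\langle x|\otimes\calN\big(\theta_{A_1}^{x_1}\otimes\theta_{A_2}^{x_2}\otimes\theta_{A_3}^{x_3}\big).
\]
Throughout, $S$ ranges over the three nonempty subsets of $\{1,2\}$, and $S^c\triangleq\{1,2\}\setminus S$. We put $R_S\triangleq\sum_{t\in S}R_t$ and
\[
U_\emptyset\triangleq\text{constant},\qquad U_{\{1\}}\triangleq X_1,\qquad U_{\{2\}}\triangleq X_2,\qquad U_{\{1,2\}}\triangleq X.
\]
Thus $U_S$ lists the inputs that are determined by the messages in $S$. Conditional states are written $\rho_{B|u}$ and $\rho_{E|u}$, and $\sigma^S_{XB}\triangleq\sum_xp_X(x)|x\rangle\langle x|\otimes\rho_{B|u_{S^c}}$.

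\subsection{One-Shot Results}
\begin{theorem}\label{thm:one}
Fix an ensemble with $\rho_E=\rho_0$, rates $R_1,R_2\ge0$, and $\alpha\in(0,\frac12)$. Let
\begin{align*}
\eta_B\triangleq\sum_S2^{\alpha\left(R_S-\Dp_{1-\alpha}(\rho_{XB}\|\sigma^S_{XB})\right)},\qquad
\eta_E\triangleq\sum_S2^{\alpha\left(-R_S+\Ds_{1+\alpha}(\rho_{U_SE}\|\rho_{U_S}\otimes\rho_E)\right)}.
\end{align*}
Then some $(2^{R_1},2^{R_2},1)$ code satisfies both
\begin{align}
P_e\le6\eta_B\qquad\text{and}\qquad\norm{\tau_E-\rho_0}_1\le2\sqrt{\eta_E/\alpha}.\label{eq:main}
\end{align}
\end{theorem}
The proof is given in Section~\ref{sec:one}. To compare with \cite{ZCW}, recall that $\Is_{1-\alpha}(X_1,X_3;B|X_2)$ is the minimum of $\Ds_{1-\alpha}(\rho_{XB}\|\cdot)$ over the states $\sum_xp_X(x)|x\rangle\langle x|\otimes\sigma_{B|x_2}$ \cite[Definition~1]{AHW}. One of these states is $\sigma^{\{1\}}_{XB}$, and the same holds with the indices $1$ and $2$ exchanged. Since $\Ds_{1-\alpha}\le\Dp_{1-\alpha}$ and the square root is subadditive, we obtain the following.

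\begin{corollary}\label{cor:source}
Under the assumptions of Theorem~\ref{thm:one}, some $(2^{R_1},2^{R_2},1)$ code satisfies
\begin{align*}
P_e&\le6\Big(2^{\alpha(R_1+R_2-\Ds_{1-\alpha}(\rho_{XB}\|\rho_X\otimes\rho_B))}+2^{\alpha(R_1-\Is_{1-\alpha}(X_1,X_3;B|X_2))}\\
&\qquad\quad+2^{\alpha(R_2-\Is_{1-\alpha}(X_2,X_3;B|X_1))}\Big),\\
\norm{\tau_E-\rho_0}_1&\le\frac2{\sqrt\alpha}\sum_S2^{\frac\alpha2\left(-R_S+\Ds_{1+\alpha}(\rho_{U_SE}\|\rho_{U_S}\otimes\rho_E)\right)}.
\end{align*}
\end{corollary}

\begin{remark}\label{rem:six}
In \cite[Theorem~1]{ZCW}, each of these six terms carries an extra factor $\mu^\alpha$ or $\mu^{\alpha/2}$, where $\mu\ge1$ counts distinct eigenvalues. Also, the display \cite[(7a)]{ZCW} prints the factor $6$ before the first term only. We regard this as a misprint: the two estimates from which it is obtained, \cite[(18) and (23)]{ZCW}, add up to $2+4=6$ on each term, and \cite[Section~VII]{ZCW} restates the bound with a common factor $6$. Corollary~\ref{cor:source} implies the theorem in that form. We make no claim about coefficient $1$ on the last two error terms.
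\end{remark}

\subsection{Asymptotic Results}
\begin{theorem}\label{thm:asym}
For an ensemble with $\rho_E=\rho_0$, the pair $(R_1,R_2)$ is achievable whenever
\begin{equation}\label{eq:region}
\begin{gathered}
I(X_1;E)<R_1<I(X_1,X_3;B|X_2),\qquad I(X_2;E)<R_2<I(X_2,X_3;B|X_1),\\
I(X;E)<R_1+R_2<I(X;B).
\end{gathered}
\end{equation}
\end{theorem}
The argument in \cite[Section~VII]{ZCW} ends with the same six inequalities, except that its lower bounds on $R_1$ and $R_2$ are $I(X_1,X_3;E|X_2)$ and $I(X_2,X_3;E|X_1)$. Theorem~\ref{thm:asym} covers all of those pairs, because the independence of $X_1$ and $X_2$ gives
\begin{align}
I(X_1;E)\le I(X_1;E|X_2)\le I(X_1,X_3;E|X_2)=I(X;E)-I(X_2;E),\label{eq:indep}
\end{align}
and likewise with the indices exchanged.

The statement of \cite[Theorem~2]{ZCW} goes further. Let $\mathcal J$ be the set of ensembles with $\rho_E=\rho_0$ and $I(X;B|U_{S^c})>I(X;E|U_{S^c})$ for all $S$. It asserts that, for each ensemble in $\mathcal J$, the covert capacity region contains every pair obeying the three \emph{upper} bounds in \eqref{eq:region}. This fails even if the region is taken to be the closure of all pairs lying coordinatewise below an achievable pair.

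\begin{proposition}\label{prop:example}
There are a channel and an ensemble in $\mathcal J$ for which all three upper bounds in \eqref{eq:region} equal $2$, while every achievable pair has $R_1\le1$.
\end{proposition}

Two additional constraints repair the statement.

\begin{corollary}\label{cor:repair}
Fix an ensemble in $\mathcal J$. Suppose that $R_1,R_2\ge0$ obey the three upper bounds in \eqref{eq:region} and
\begin{align}
R_1<I(X;B)-I(X_2;E),\qquad R_2<I(X;B)-I(X_1;E).\label{eq:extra}
\end{align}
Then there is an achievable pair $(R_1',R_2')$ with $R_1'\ge R_1$ and $R_2'\ge R_2$.
\end{corollary}
By the chain rule, \eqref{eq:extra} is redundant if $I(X_t;E)\le I(X_t;B)$ for $t\in[2]$. The three asymptotic results are proved in Section~\ref{sec:asym}.

\section{Proof of Theorem~\ref{thm:one}}\label{sec:one}
We set $q\triangleq1+\alpha$, $N_S\triangleq\prod_{t\in S}N_t$, and $N\triangleq N_1N_2$.

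\subsection{Random Codebook Generation and Encoding}
The codebook is the one used in \cite{ZCW}. Draw all $X_1(m_1)\sim p_{X_1}$ and $X_2(m_2)\sim p_{X_2}$ independently. Given these, draw the symbols $X_3(m)\sim p_{X_3|X_1X_2}(\cdot|X_1(m_1),X_2(m_2))$ independently. To send $m$, the transmitters prepare the input states labeled by $X(m)\triangleq(X_1(m_1),X_2(m_2),X_3(m))$. The receiver then holds $\rho_m\triangleq\rho_{B|X(m)}$, and $\tau_E=\frac1N\sum_m\rho_{E|X(m)}$. We write $U_S(m)$ for the part of $X(m)$ corresponding to $U_S$.

\subsection{Interpolation}
We need a standard case of interpolation between Schatten norms (see, e.g., \cite{Beigi}), and include its proof.

\begin{lemma}\label{lem:interp}
Let $F(z)$ be a random square matrix on a finite probability space, entire in $z$ and bounded on the strip $0\le\Re z\le q/2$. If $\bbE\norm{F(z)}_1\le4c$ for $\Re z=0$ and $\bbE\norm{F(z)}_2^2\le c$ for $\Re z=q/2$, then $\bbE\norm{F(\alpha)}_q^q\le4^{1-\alpha}c$.
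\end{lemma}
\begin{proof}
Write $F(\alpha)=VT$ with $V$ unitary and $T\succeq0$, and let $g(z)\triangleq\bbE\Tr[T^zV^\dagger F(z)]$. Then $\kappa\triangleq g(\alpha)=\bbE\Tr T^q$ is the quantity to be bounded. We have $|g|\le4c$ on $\Re z=0$ and, by Cauchy--Schwarz, $|g|\le\sqrt{\kappa c}$ on $\Re z=q/2$. Hadamard's three-lines theorem gives $\kappa\le(4c)^{1-2\alpha/q}(\kappa c)^{\alpha/q}$, which rearranges to $\kappa\le4^{1-\alpha}c$.
\end{proof}

\subsection{Decoding and Error Probability Analysis}
The receiver uses the square-root measurement of the operators $\rho_m^{1/q}$. The first lemma bounds its error for a fixed codebook, and the second averages this bound.

\begin{lemma}\label{lem:gram}
For any finite family of states $\{\rho_m\}$, let $W$ be the block matrix with $W_{mm}=0$ and $W_{mm'}=\rho_m^{1/(2q)}\rho_{m'}^{1/(2q)}$ for $m\ne m'$. There is a POVM with $\sum_m\Tr[(\mathbb I-\Lambda_m)\rho_m]\le\norm{W}_q^q$.
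\end{lemma}

\begin{lemma}\label{lem:packing}
For the random codebook, $\bbE\norm{W}_q^q\le4^{1-\alpha}N\eta_B$.
\end{lemma}
Both are proved in Section~\ref{sec:dec}. Together they give
\begin{align}
\bbE P_e\le4^{1-\alpha}\eta_B.\label{eq:Pe}
\end{align}

\subsection{Covertness Analysis}
The following resolvability bound is proved in Section~\ref{sec:res}.
\begin{lemma}\label{lem:res}
For the random codebook, $\delta\triangleq\norm{\tau_E-\rho_E}_1$ satisfies
\[
\bbE\,\delta^q\le4^{1-\alpha}\sum_SN_S^{-\alpha}\,2^{\alpha\Ds_{1+\alpha}(\rho_{U_SE}\|\rho_{U_S}\otimes\rho_E)}.
\]
\end{lemma}

It remains to select one codebook that meets both bounds in \eqref{eq:main}. Recall that $\rho_E=\rho_0$ and $\delta\le2$. If $\eta_E\ge\alpha$, every codebook meets the second bound, and \eqref{eq:Pe} finishes the proof.

Otherwise $2^{-\alpha R_t}\le\eta_E<\frac12$, so $R_t>2$ for $t\in[2]$. Hence $N_t\ge\frac452^{R_t}$ and $N_S\ge2^{R_S-1}$. Lemma~\ref{lem:res} now gives $\bbE\,\delta^2\le2^{1-\alpha}\,\bbE\,\delta^q\le2\cdot4^{1-\alpha}\eta_E$. Therefore
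\[
\bbE\left[\frac{P_e}{6\eta_B}+\frac{\alpha\delta^2}{4\eta_E}\right]\le4^{-\alpha}\left(\frac23+2\alpha\right)\le1,
\]
where we used $4^\alpha\ge1+\frac43\alpha\ge\frac23+2\alpha$. For some codebook, both fractions inside the expectation are at most $1$, which is \eqref{eq:main}.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:gram} and~\ref{lem:packing}}\label{sec:dec}
\subsection{Proof of Lemma~\ref{lem:gram}}
Let the states act on $\calH$, and let $L:\bigoplus_m\calH\to\calH$ be the block row with entries $\rho_m^{1/(2q)}$. Put
\[
K\triangleq(L^\dagger L)^{1/2},\qquad J\triangleq\bigoplus_m\rho_m^{1/(2q)},\qquad\text{so that}\quad W=K^2-J^2.
\]
The map $Lv\mapsto Kv$ preserves lengths, so it extends to an isometry $V:\calH\to\bigoplus_m\calH$ with $VL=K$. Its blocks $V_m$ define the POVM $\Lambda_m\triangleq V_m^\dagger V_m$.

Let $\{|i\rangle\}$ be an orthonormal eigenbasis of $K-J$, with eigenvalues $\lambda_i$, and let $s_i\triangleq\langle i|K+J|i\rangle$. Since $K,J\succeq0$, we have $|\lambda_i|\le s_i$. Since $2W=(K-J)(K+J)+(K+J)(K-J)$, we have $\langle i|W|i\rangle=\lambda_is_i$. Then
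\begin{align*}
\sum_m\sum_{m'\ne m}\Tr[\Lambda_{m'}\rho_m]
&\overset{(a)}\le\norm{(K-J)J^\alpha}_2^2=\sum_i\lambda_i^2\langle i|J^{2\alpha}|i\rangle\\
&\overset{(b)}\le\sum_i\lambda_i^2s_i^{2\alpha}
\overset{(c)}\le\sum_i|\lambda_is_i|^q
\overset{(d)}\le\norm{W}_q^q,
\end{align*}
where
\begin{itemize}
\item[$(a)$] holds because, for $m'\ne m$, the $(m',m)$ block of $(K-J)J^\alpha$ is $V_{m'}\rho_m^{1/2}$;
\item[$(b)$] follows from Jensen's inequality, as $2\alpha\le1$, and from $\langle i|J|i\rangle\le s_i$;
\item[$(c)$] follows from $|\lambda_i|^{1-\alpha}\le s_i^{1-\alpha}$;
\item[$(d)$] follows from Jensen's inequality $|\langle i|W|i\rangle|^q\le\langle i|\,|W|^q\,|i\rangle$.\hfill$\square$
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:packing}}
Let $\sigma_{S,m}\triangleq\rho_{B|U_{S^c}(m)}$ and
\[
Q_S\triangleq\bbE\Tr[\rho_m^{1-\alpha}\sigma_{S,m}^\alpha]=2^{-\alpha\Dp_{1-\alpha}(\rho_{XB}\|\sigma^S_{XB})},\qquad\text{so that}\quad\sum_SN_S^\alpha Q_S\le\eta_B.
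\]
Say that $(m,m')$ has \emph{type} $S$ if $\{t:m_t\ne m_t'\}=S$. For such a pair, $U_{S^c}(m)=U_{S^c}(m')$. Given this common value, $\rho_m$ and $\rho_{m'}$ are independent, and each has mean $\sigma_{S,m}=\sigma_{S,m'}$.

Let $F(z)$ have zero diagonal blocks and, for $(m,m')$ of type $S$, the block
\begin{align}
F(z)_{mm'}\triangleq\rho_m^{r}\,(N_S\sigma_{S,m})^{\alpha-z}\,\rho_{m'}^{r},\qquad r=r(z)\triangleq\frac{1-\alpha}2+\frac{\alpha z}{2q}.\label{eq:family}
\end{align}
We have $r(\alpha)=1/(2q)$ and $\operatorname{supp}\rho_m\subseteq\operatorname{supp}\sigma_{S,m}$, so $F(\alpha)=W$. It suffices to check the two conditions of Lemma~\ref{lem:interp} with $c=N\eta_B$.

\emph{The line $\Re z=0$:} Let $G_S$ be the matrix whose blocks, for \emph{all} $m,m'$, are
\[
(G_S)_{mm'}\triangleq\Big(\rho_m^r(N_S\sigma_{S,m})^{\frac{\alpha-z}2}\Big)\Big((N_S\sigma_{S,m'})^{\frac{\alpha-z}2}\rho_{m'}^r\Big).
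\]
This is a block column times a block row, each with squared $2$-norm $N_S^\alpha\sum_m\Tr[\rho_m^{1-\alpha}\sigma_{S,m}^\alpha]$. By Cauchy--Schwarz, $\bbE\norm{G_S}_1\le NN_S^\alpha Q_S$.

Let $\Delta_t$ erase the blocks with $m_t\ne m_t'$. This map does not increase the trace norm, since it is the average of the conjugations by $\bigoplus_m\xi_{m_t}\mathbb I$ over independent uniform signs $\xi_1,\dots,\xi_{N_t}$. Selecting the blocks of each type gives
\[
F(z)=(\mathrm{id}-\Delta_1)\Delta_2G_{\{1\}}+\Delta_1(\mathrm{id}-\Delta_2)G_{\{2\}}+(\mathrm{id}-\Delta_1)(\mathrm{id}-\Delta_2)G_{\{1,2\}}.
\]
Hence $\bbE\norm{F(z)}_1\le4\sum_S\bbE\norm{G_S}_1\le4N\eta_B$.

\emph{The line $\Re z=q/2$:} Fix $(m,m')$ of type $S$, and let $A$ be the middle factor in \eqref{eq:family}. On this line, $2\Re r=1-\frac\alpha2$ and $A\sigma_{S,m}A^\dagger=A^\dagger\sigma_{S,m}A=N_S^{\alpha-1}\sigma_{S,m}^\alpha$. Thus
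\begin{align*}
\bbE\norm{F(z)_{mm'}}_2^2&=\bbE\Tr\big[\rho_m^{1-\alpha/2}A\rho_{m'}^{1-\alpha/2}A^\dagger\big]\\
&\overset{(a)}\le\tfrac12\bbE\Tr\big[\rho_m^{1-\alpha}A\rho_{m'}A^\dagger\big]+\tfrac12\bbE\Tr\big[\rho_mA\rho_{m'}^{1-\alpha}A^\dagger\big]
\overset{(b)}=N_S^{\alpha-1}Q_S,
\end{align*}
where
\begin{itemize}
\item[$(a)$] follows by expanding in eigenbases of $\rho_m$ and $\rho_{m'}$ and applying $(uv)^{1-\alpha/2}\le\frac12(u^{1-\alpha}v+uv^{1-\alpha})$ to their eigenvalues;
\item[$(b)$] follows by conditioning on $U_{S^c}(m)$, which fixes $A$, and replacing the state that appears linearly by its mean $\sigma_{S,m}$.
\end{itemize}
There are at most $NN_S$ pairs of type $S$. Summing over the blocks gives $\bbE\norm{F(z)}_2^2\le N\eta_B$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:res}}\label{sec:res}
Define the matrix-valued functions $Y\triangleq\rho_E^{-\alpha/(2q)}\rho_{E|X}\rho_E^{-\alpha/(2q)}$ and $Y_S\triangleq\bbE[Y|U_S]$ of $X$. The sum in the lemma is $c\triangleq\sum_SN_S^{-\alpha}\bbE\Tr Y_S^q$. With $Z\triangleq\frac1N\sum_mY(X(m))-\bbE Y$, H\"older's inequality with exponents $(2q/\alpha,\,q,\,2q/\alpha)$ gives
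\begin{align}
\delta=\big\lVert\rho_E^{\alpha/(2q)}Z\rho_E^{\alpha/(2q)}\big\rVert_1\le\norm{Z}_q.\label{eq:holder}
\end{align}

For a matrix-valued function $f$ of $X$, let $\bbE_tf\triangleq\bbE[f|X_t]$, and define
\[
P_{\{t\}}\triangleq\bbE_t-\bbE,\qquad P_{\{1,2\}}\triangleq\mathrm{id}-\bbE_1-\bbE_2+\bbE,\qquad T_Sf\triangleq\frac1N\sum_m(P_Sf)(X(m)).
\]
Then $Z=\sum_ST_SY=\sum_ST_SY_S$. Since $X_1$ and $X_2$ are independent, $\bbE_1\bbE_2=\bbE_2\bbE_1=\bbE$. Hence each $P_S$ is an orthogonal projection for the inner product $\bbE\Tr[f^\dagger g]$. We claim that, for any three functions $f_S$,
\begin{align}
\bbE\Big\lVert\sum_ST_Sf_S\Big\rVert_1\le4\sum_S\bbE\norm{f_S}_1,\qquad
\bbE\Big\lVert\sum_ST_Sf_S\Big\rVert_2^2\le\sum_S\frac{\bbE\norm{f_S}_2^2}{N_S}.\label{eq:ends}
\end{align}
The first bound is the triangle inequality. For the second, note that $T_Sf_S$ is an average of $N_S$ terms, indexed by $(m_t)_{t\in S}$, each with second moment at most $\bbE\norm{f_S}_2^2$. It suffices to show that all $N_1+N_2+N$ terms are pairwise orthogonal. Those with $|S|=1$ are independent and centered. A term $(P_{\{1,2\}}f_{\{1,2\}})(X(m))$ has conditional mean zero given $X_1(m_1)$, and also given $X_2(m_2)$. Any other term is conditionally independent of it given one of these two symbols, and so is orthogonal to it. This proves \eqref{eq:ends}.

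Now take $f_S\triangleq N_S(Y_S/N_S)^{q-z}$ and $F(z)\triangleq\sum_ST_Sf_S$, so that $F(\alpha)=Z$. The first right-hand side in \eqref{eq:ends} equals $4c$ when $\Re z=0$, and the second equals $c$ when $\Re z=q/2$. Lemma~\ref{lem:interp} and \eqref{eq:holder} give $\bbE\,\delta^q\le4^{1-\alpha}c$.\hfill$\square$

\section{Proofs of the Asymptotic Results}\label{sec:asym}
\subsection{Proof of Theorem~\ref{thm:asym}}
As $\alpha\to0$, the divergences in $\eta_B$ and $\eta_E$ tend to $I(X;B|U_{S^c})$ and $I(U_S;E)$, respectively. By \eqref{eq:region}, we can fix $\alpha$ so that all six summands are less than $1$. Apply Theorem~\ref{thm:one} to $\calN^{\otimes n}$, the $n$-fold product ensemble, and the rates $nR_1,nR_2$. By additivity, each summand is raised to the power $n$, so both bounds in \eqref{eq:main} tend to zero exponentially.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:example}}
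Let $A_1$ and $A_2$ consist of two qubits each, with innocent states $|+\rangle|+\rangle$. The channel discards $A_3$ and measures $A_1,A_2$ in the computational basis, with outcomes $Z_1,Z_2\in\{0,1\}^2$. It outputs the bitwise sum $B=Z_1\oplus Z_2$, and $E$ is the first bit of $Z_2$. Thus $\rho_0=\mathbb I/2$.

Let $X_1,X_2$ be uniform labels of computational basis states, and let $X_3$ be constant. Then $\rho_E=\rho_0$ and $I(X;B|U_{S^c})=2>1\ge I(X;E|U_{S^c})$ for all $S$, so the ensemble belongs to $\mathcal J$.

For any sequence of covert codes, $E^n$ approaches the uniform distribution in total variation. By continuity of entropy, $H(Z_2^n)\ge H(E^n)\ge n-o(n)$. Since $Z_2^n$ is independent of $(M_1,Z_1^n)$,
\[
I(M_1;B^n)\le H(B^n)-H(B^n|M_1,Z_1^n)\le2n-H(Z_2^n)\le n+o(n).
\]
If the codes are also reliable, Fano's inequality gives $R_1\le1$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:repair}}
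Let $c_1,c_2,c$ be the upper bounds on $R_1,R_2,R_1+R_2$ in \eqref{eq:region}, and let $r_t\triangleq\max\{R_t,I(X_t;E)\}$. By \eqref{eq:indep} and the definition of $\mathcal J$, we have $r_t<c_t$ and $I(X_1;E)+I(X_2;E)\le I(X;E)<c$. Together with \eqref{eq:extra} and $R_1+R_2<c$, this gives $r_1+r_2<c$. Also, \eqref{eq:indep} with $B$ in place of $E$ gives $c_1+c_2\ge c$.

On the open segment from $(r_1,r_2)$ to $(c_1,c_2)$, the bounds on the individual rates in \eqref{eq:region} hold, and the sum rate takes every value in $(r_1+r_2,c)$. Choose a point whose sum rate lies in $(I(X;E),c)$, and apply Theorem~\ref{thm:asym}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Bash} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{Bloch} M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
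\bibitem{WWZ} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{Arumugam} K.~S.~K. Arumugam and M.~R. Bloch, ``Covert communication over a $K$-user multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Sheikholeslami} A.~Sheikholeslami, B.~A. Bash, D.~Towsley, D.~Goeckel, and S.~Guha, ``Covert communication over classical-quantum channels,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{ZCW} H.~ZivariFard, R.~A. Chou, and X.~Wang, ``Covert communication over a quantum MAC with a helper,'' arXiv:2504.18747, 2025.
\bibitem{ZW} H.~ZivariFard and X.~Wang, ``Keyless covert communication over quantum MACs with general message sets,'' arXiv:2607.08898, 2026.
\bibitem{AHW} A.~Anshu, M.~Hayashi, and N.~A. Warsi, ``Secure communication over fully quantum Gel'fand-Pinsker wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1801.00940.
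\bibitem{Winter} A.~Winter, ``The capacity of the quantum multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{Fawzi} O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen, and M.~M. Wilde, ``Classical communication over a quantum interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Sen} P.~Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\=adhan\=a}, vol.~46, 2021.
\bibitem{Wilde} M.~M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955, 2026.
\bibitem{Hausladen} P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K. Wootters, ``Classical information capacity of a quantum channel,'' \emph{Phys. Rev. A}, vol.~54, 1996.
\bibitem{BH} M.~V. Burnashev and A.~S. Holevo, ``On the reliability function for a quantum communication channel,'' \emph{Probl. Inf. Transm.}, vol.~34, 1998.
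\bibitem{BK} H.~Barnum and E.~Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.}, vol.~43, 2002.
\bibitem{ChengLiu} H.-C. Cheng and P.-C. Liu, ``Error exponents for quantum packing problems via an operator layer cake theorem,'' arXiv:2507.06232, 2025.
\bibitem{PS} R.~T. Powers and E.~St{\o}rmer, ``Free states of the canonical anticommutation relations,'' \emph{Commun. Math. Phys.}, vol.~16, 1970.
\bibitem{ChengGao} H.-C. Cheng and L.~Gao, ``Error exponent and strong converse for quantum soft covering,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{CGB} H.-C. Cheng, L.~Gao, and M.~Berta, ``Quantum broadcast channel simulation via multipartite convex splitting,'' arXiv:2304.12056, 2023.
\bibitem{CW} P.~Colomer and A.~Winter, ``Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks,'' arXiv:2304.12114, 2023.
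\bibitem{Hoeffding} W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\bibitem{ShenBloch} Y.-C. Shen and M.~R. Bloch, ``Entanglement-assisted bosonic MAC: Achievable rates and covert communication,'' arXiv:2601.21869, 2026.
\bibitem{Tomamichel} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.
\bibitem{Beigi} S.~Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' \emph{J. Math. Phys.}, vol.~54, 2013.
\end{thebibliography}

\end{document}
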